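# An Ergodic Theorem for the Cesàro Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undiscounted infinite-horizon optimal control with compact state and input spaces, where the dynamics and a bounded stage cost are driven by a stationary exogenous signal. The signal may be known in advance or revealed over time. Assuming that the iterates share a modulus of continuity in the state, we prove that the Cesàro value iteration, shifted by a state-independent term, converges almost surely. No dissipativity, periodicity, uniqueness or mixing is assumed. The result contains Birkhoff's ergodic theorem for bounded functions, so there is no general convergence rate. Instead, we bound the expected number of times the iteration moves by $\varepsilon$, using only the modulus and a covering number of the state space. The limit solves the Bellman equation, and it is also the limit for exponential and more general discounts.

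## I. Introduction

The undiscounted value iteration (VI) may oscillate forever, even on a graph with two nodes. Mair, Schwenkel, Müller and Allgöwer [1] address this by averaging the partial sums of the stage cost. The resulting Cesàro value iteration (CVI) uses the discount factor $\frac{N-1}{N}$ in step $N$, a scheme that goes back to [2], [3] for finite Markov decision processes. The same cost underlies discounted economic model predictive control [4], [5] and serves as a measure of non-averaged performance [6]. In [1], convergence is proven for time-invariant deterministic systems that are strictly dissipative with respect to a minimal periodic orbit and satisfy two controllability conditions. The authors ask which larger problem classes can be treated, and they mention quasi-periodic operation.

In economic applications, non-periodic behavior is often imposed by prices, demand or weather. Such signals cannot be controlled, and they can make the accumulated cost deviate from its average without bound. Hence, adding the signal to the state destroys both kinds of assumptions used in [1]. The time-varying theory in [7] works with turnpike or dissipativity hypotheses instead.

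We show that stationarity of the signal can replace these hypotheses. For compact constraints, bounded costs and iterates that are equicontinuous in the state, we prove the following.

1. The shifted CVI converges almost surely, uniformly in the state, to a solution of the Bellman equation (Theorem 7).
2. The expected number of its $\varepsilon$-fluctuations is at most polynomial in $1/\varepsilon$ and in a covering number of the state space. The bound does not depend on the law of the signal (Theorem 8).
3. Exponential discounts and the discount functions of [1], [5] have the same limit (Theorem 14).

Equicontinuity follows from a one-step tracking condition (Lemma 6). Under that condition, the fluctuation bound also holds on time average for arbitrary, non-stationary data (Corollary 9).

The closest earlier result is due to Davini, Fathi, Iturriaga and Zavidovique [8]; see also [9]. They use minimizing measures to prove convergence of exponentially discounted values for time-invariant, fully actuated problems. Compactness criteria for the convergence of average costs, which ignore transients, are given in [10], [11]. For random data, relative values are known to converge when the randomness erases the terminal condition [12], [13]. This need not happen here (Example 4). The CVI is also a rescaled Halpern iteration, for which residual bounds are available [14], [15], but small residuals do not imply convergence. To our knowledge, both the almost sure convergence and the fluctuation bound are new, the latter even for time-invariant systems.

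Our bound is an analogue of Bishop's upcrossing inequality for ergodic averages [16]; see [17] for subadditive averages. The proof uses no minimizing measures. It applies the tiling argument of Katznelson and Weiss [18] along controlled trajectories, and it compares ergodic with dyadic averages in the spirit of [19].

*Outline:* Section II introduces the setting and Section III contains the main results. Section IV treats general discounts and Section V finite state sets. Examples follow in Section VI, and Section VII concludes.

*Notation:* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\mathbf 1_B$ for the indicator of $B$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. The span of a function $v$ of the state is $\operatorname{sp}(v):=\sup_x v(x)-\inf_x v(x)$.

## II. Cesàro Value Iteration with an Exogenous Signal

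Consider the system

$$x(k+1)=f(x(k),u(k),\omega(k))\tag{1}$$

with constraints $x(k)\in\mathbb X\subset\mathbb R^d$, $u(k)\in\mathbb U\subset\mathbb R^{d'}$ and stage cost $\ell(x,u,\omega)$. The signal $\omega(k)$ is an uncontrolled Markov chain on a standard Borel space $\Omega$ with transition kernel $P$. Let $\mathbb U(x,\omega):=\{u\in\mathbb U\mid f(x,u,\omega)\in\mathbb X\}$ and

$$Pv(x,\omega):=\int v(x,\omega')\,P(\omega,d\omega'),\qquad A_K:=\frac1K\sum_{k=0}^{K-1}P^k .$$

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are compact, and all $\mathbb U(x,\omega)$ are nonempty. The functions $f$ and $\ell$ are Borel and continuous in $(x,u)$, and $\ell$ is bounded.

**Assumption 2 (Stationarity).** There is a probability measure $\nu$ on $\Omega$ with $\nu P=\nu$.

A singleton $\Omega$ gives time-invariant systems. A deterministic signal $\omega(k+1)=\theta(\omega(k))$ covers periodic and quasi-periodic forcing. It also covers any stationary process that is known in advance, with $\omega$ its sample path and $\theta$ the shift. If a stationary process is revealed over time, we let $\omega(k)$ be its entire past. Thus, the Markov property is no restriction.

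Given an initial condition $(x,\omega)$, an input sequence is *admissible* if $u(k)\in\mathbb U(x(k),\omega(k))$ is a Borel function of $\omega(0),\dots,\omega(k)$. We write $\mathbb E_t$ for the expectation given $\omega(0),\dots,\omega(t)$. Along a trajectory, we abbreviate $z_k:=(x(k),\omega(k))$ and $\ell_k:=\ell(x(k),u(k),\omega(k))$, and likewise for other functions.

**Definition 3 (Cesàro value function).** For $N\ge1$, let

$$V_N(x,\omega):=\inf_u\frac1N\sum_{n=1}^N\mathbb E\sum_{k=0}^{n-1}\ell_k=\inf_u\mathbb E\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)\ell_k,\tag{2}$$

where the infimum is over admissible inputs.

As in [1], these functions are generated from $V_0=0$ by the CVI

$$V_N(x,\omega)=\min_{u\in\mathbb U(x,\omega)}\ \ell(x,u,\omega)+\frac{N-1}{N}PV_{N-1}(f(x,u,\omega),\omega).\tag{3}$$

Indeed, a Borel function that is lower semicontinuous on each of the compact sections of a Borel set has a Borel minimizer [20]. By induction, the iterates of (3) are therefore bounded, Borel and lower semicontinuous in $x$. Multiplying (3) by $N$ and iterating gives, for every admissible input,

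$$nV_n(z_t)\le\mathbb E_t\sum_{k=0}^{n-1}(n-k)\ell_{t+k}.\tag{4}$$

For $t=0$, the minimizing feedbacks give equality. This identifies (3) with (2).

**Example 4.** Let $\mathbb X=\mathbb U=\{0,1\}$ and $f=u$. For a Borel function $\varphi:\Omega\to[-1,1]$, let $\ell=x\,(\varphi-P\varphi)(\omega)+2|x-u|$. The difference $d_N:=V_N(1,\cdot)-V_N(0,\cdot)$ satisfies $d_N=\varphi-P\varphi+\operatorname{sat}(\frac{N-1}NPd_{N-1})$, where $\operatorname{sat}$ is the projection onto $[-2,2]$. By induction,

$$d_N=\varphi-\frac1N\sum_{k=1}^NP^k\varphi .\tag{5}$$

Almost sure convergence of (5) is the pointwise ergodic theorem for bounded functions, and it can be arbitrarily slow [21]. The classic VI yields $\varphi-P^N\varphi$ instead. For an irrational rotation and $\varphi(\omega)=\cos 2\pi\omega$, this diverges at every $\omega$.

Subtracting a constant from $\ell$, as is done in [1], is not sufficient in our setting. If we add independent random signs $\xi_k$, known in advance, to the stage cost, then $V_N$ changes by $\sum_{k<N}(1-k/N)\xi_k$, whose variance is of order $N$. The shift must therefore depend on the signal.

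## III. Convergence of the Cesàro Value Iteration

Our only further assumption limits the influence of the initial state.

**Assumption 5 (Equicontinuity).** There is $\rho\in\mathcal K_\infty$ such that $|V_N(x,\omega)-V_N(y,\omega)|\le\rho(\|x-y\|)$ for all $N$, $x$, $y$ and $\omega$.

For a time-invariant system with continuous iterates, this is necessary for uniform convergence up to constants, by the Arzelà–Ascoli theorem. It is a global condition, however, so our results do not include the cases of [1] with discontinuous value functions. It can be verified without knowing the optimal operating behavior.

**Lemma 6.** *Let Assumption 1 hold, and let $0\le W(x,y)\le\rho(\|x-y\|)$ with $\rho\in\mathcal K_\infty$. Suppose that for all $x,y,\omega$ and $u\in\mathbb U(x,\omega)$ there is $v\in\mathbb U(y,\omega)$ with*

$$\ell(y,v,\omega)-\ell(x,u,\omega)+W(f(x,u,\omega),f(y,v,\omega))\le W(x,y).\tag{6}$$

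*Then Assumption 5 holds.*

*Proof.* Take $u$ optimal in (3) at $x$, and use the corresponding $v$ as a candidate at $y$. Since $W\ge0$, induction gives $V_N(y,\omega)-V_N(x,\omega)\le W(x,y)$. ∎

For a bounded Borel function $g:\Omega\to\mathbb R$, the shifted cost $\bar\ell:=\ell-g$ has the Cesàro value function

$$\bar V_N(x,\omega)=V_N(x,\omega)-\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)P^kg(\omega).\tag{7}$$

**Theorem 7 (Convergence of CVI).** *Let Assumptions 1, 2 and 5 hold. Then there is a bounded Borel function $g$ such that, for $\nu$-almost every $\omega$, the functions $\bar V_N(\cdot,\omega)$ converge uniformly on $\mathbb X$ and the limit satisfies*

$$\bar V_\infty(x,\omega)+g(\omega)=\min_{u\in\mathbb U(x,\omega)}\ \ell(x,u,\omega)+P\bar V_\infty(f(x,u,\omega),\omega).\tag{8}$$

The function $g$ is not needed to run the CVI. It affects neither the minimizers nor the differences $V_N(x,\omega)-V_N(y,\omega)$, which therefore converge as well.

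To quantify the convergence, let $F_\varepsilon(\omega)$ be the supremum of all $F$ for which there are horizons $1\le N_1<N_1'\le N_2<\dots\le N_F<N_F'$ with

$$\operatorname{sp}\big(V_{N_i'}(\cdot,\omega)-V_{N_i}(\cdot,\omega)\big)\ge\varepsilon,\qquad i\in\mathbb I_{[1,F]}.$$

However the horizons are divided into windows, the iterates vary by less than $\varepsilon$ in span on all but $F_\varepsilon(\omega)$ of them.

Fix $D>0$ with $D\ge\rho(\operatorname{diam}\mathbb X)$. Let $\mathcal N_\varepsilon$ be the smallest cardinality of a set $\mathbb Y\subseteq\mathbb X$ such that every $x\in\mathbb X$ has some $y\in\mathbb Y$ with $\rho(\|x-y\|)\le\varepsilon/40$.

**Theorem 8 (Fluctuation bound).** *There is an absolute constant $c$ such that, under Assumptions 1, 2 and 5 and for all $\varepsilon\in(0,D]$,*

$$\int F_\varepsilon\,d\nu\le c\,\mathcal N_\varepsilon^2\Big(\frac D\varepsilon\Big)^5\ln\frac{2D}\varepsilon .\tag{9}$$

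Since (9) does not depend on the signal, it also gives information without stationarity.

**Corollary 9 (Arbitrary time-varying data).** *Let $\Omega=\{0,1,\dots\}$ and $\omega(k+1)=\omega(k)+1$, and let the hypotheses of Lemma 6 hold. Define $F^T_\varepsilon$ like $F_\varepsilon$, using only horizons up to $T$. Then, for all $T\ge1$ and $\varepsilon\in(0,D]$, the average $\frac1T\sum_{t=0}^{T-1}F^T_\varepsilon(t)$ is at most twice the right-hand side of (9).*

*Proof.* Repeat the data of the first $2T$ time steps periodically. This preserves (6) and does not change $V_N(\cdot,t)$ for $t<T$ and $N\le T$. Apply Theorem 8 with the uniform distribution on the $2T$ phases. ∎

**Remark 10.** Let $\mu_\infty$ be a Borel minimizer in (8). Summing (8) along trajectories shows, for almost every $\omega$, that the expected undiscounted cost of $\mu_\infty$ is within $D$ of the optimum on every finite horizon.

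### A. Construction of the shift

From now on, we scale the cost so that $D=1$. If a Borel set $\Omega'$ has full measure, then so has $\{\omega\mid P^k(\omega,\Omega')=1\text{ for all }k\ge0\}$, and the signal almost surely never leaves this subset of $\Omega'$. We call the restriction to such a subset *shrinking* $\Omega$.

Given $g$ and a bounded Borel function $w$ on $\mathbb X\times\Omega$, define the rotated cost of a feasible triple by

$$\tilde\ell^{\,w}(x,u,\omega):=\bar\ell(x,u,\omega)+Pw(f(x,u,\omega),\omega)-w(x,\omega).$$

Thus, $\tilde\ell^{\,w}\ge0$ means that $-w$ is a storage function. Summation by parts turns (4), applied to $\bar\ell$, into

$$n\big(\bar V_n(z_t)-w_t\big)\le\mathbb E_t\sum_{k=0}^{n-1}\Big((n-k)\tilde\ell^{\,w}_{t+k}-w_{t+k+1}\Big),\tag{10}$$

again with equality for $t=0$ and an optimal input.

**Lemma 11.** *Let Assumptions 1, 2 and 5 hold. After shrinking $\Omega$, there is a bounded Borel function $g$ such that, for $N\ge1$,*

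- *(a) $-1\le\bar V_N\le2$,*
- *(b) $N(\bar V_N+1)$ is non-decreasing in $N$,*
- *(c) $\tilde\ell^{\,w}\ge-4/N$ for $w=\bar V_N$.*

*Proof. Step 1: a storage function.* Set

$$a_N:=\min_xV_N(x,\cdot),\qquad h_N:=V_N-a_N,\qquad g_N:=a_N-\tfrac{N-1}NPa_{N-1}.$$

Then $0\le h_N\le1$. By (3), we have $|g_N|\le\sup|\ell|+1$, and all feasible triples satisfy

$$Nh_N(x,\omega)+Ng_N(\omega)\le N\ell(x,u,\omega)+(N-1)Ph_{N-1}(f(x,u,\omega),\omega).$$

Let $\hat h_K$ and $\hat g_K$ be the averages of $h_N$ and $g_N$ over $N\in\mathbb I_{[1,K]}$ with weights proportional to $N$. Summing the last inequality and using $h_K\ge0$ gives

$$\hat h_K(x,\omega)+\hat g_K(\omega)\le\ell(x,u,\omega)+P\hat h_K(f(x,u,\omega),\omega).\tag{11}$$

By stationarity, $\int\hat g_K\,d\nu=\frac2{K+1}\int a_K\,d\nu$. Denote the upper limit of these numbers by $\ell^\star$, and pass to a subsequence that attains it.

Let $(y_j)$ be dense in $\mathbb X$. The tuples $(\hat g_K,(2^{-j}\hat h_K(y_j,\cdot))_j)$ are bounded in a countable Hilbert sum of copies of $L^2(\nu)$. By weak compactness and Mazur's lemma, convex combinations of their tails converge in norm, and hence almost everywhere along a subsequence. These combinations satisfy (11) and have the modulus $\rho$. After shrinking $\Omega$, they therefore converge for every $\omega$, uniformly in $x$. By dominated convergence, the limit $(g,h)$ satisfies

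$$0\le h\le1,\qquad\tilde\ell^{\,h}\ge0,\qquad\int g\,d\nu=\ell^\star,$$

and $h$ is continuous in $x$.

*Step 2: lower bound and monotonicity.* Since $\tilde\ell^{\,h}\ge0$ and $0\le h\le1$, every admissible input satisfies $1+\mathbb E\sum_{k<n}\bar\ell_k\ge0$. By (2), $N(\bar V_N+1)$ is the minimum of the sum of these terms over $n\in\mathbb I_{[1,N]}$. This proves (b) and the lower bound in (a).

*Step 3: upper bound.* Let $e_n(\omega)\ge0$ be the minimum of $\mathbb E\sum_{k<n}\tilde\ell^{\,h}_k$ over initial states and admissible inputs. By dynamic programming as in Section II, it is Borel and attained, and $\mathbb E_t\sum_{k<n}\tilde\ell^{\,h}_{t+k}\ge e_n(\omega(t))$ for every input. Use the equality in (10) with $w=h$ and horizon $K$, and cut the first half of the horizon into pieces of length $n$. By stationarity,

$$-1+\frac12\Big\lfloor\frac K{2n}\Big\rfloor\int e_n\,d\nu\le\int\min_x\bar V_K\,d\nu=\frac{K+1}2\Big(\int\hat g_K\,d\nu-\ell^\star\Big).$$

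Dividing by $K$ and letting $K\to\infty$ shows $\int e_n\,d\nu=0$. After shrinking $\Omega$, all $e_n$ vanish. At a state $x$ that attains $e_N(\omega)=0$, inequality (10) gives $\bar V_N(x,\omega)\le h(x,\omega)\le1$. Since $\operatorname{sp}(\bar V_N(\cdot,\omega))\le1$, this proves (a).

Finally, (a) and (b) give $\bar V_N\le\bar V_{N+1}+3/N$. By (3) and (a),

$$\bar V_{N+1}(x,\omega)\le\bar\ell(x,u,\omega)+P\bar V_N(f(x,u,\omega),\omega)+1/N .$$

Together, these inequalities prove (c). ∎

### B. Tiling a controlled trajectory

The next lemma is the main step. Suppose that $w$ lies below the running maximum of the iterates. Then $w$ cannot have a large positive average along any trajectory with small rotated cost. By (10), this will force later iterates to stay nearly above $w$.

**Lemma 12.** *Let Assumption 1 hold. Let $w\le2$ be bounded and Borel, and let $r:=\tilde\ell^{\,w}+\eta\ge0$ for some $\eta\ge0$. Let $\delta\ge0$, an integer $L\ge1$ and a Borel set $B\subseteq\Omega$ be such that*

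$$\max_{n\in\mathbb I_{[1,L]}}\bar V_n(x,\omega)\ge w(x,\omega)-\delta\qquad\text{for all }x\in\mathbb X,\ \omega\notin B.\tag{12}$$

*Then, for every admissible input and all integers $0\le s\le t$,*

$$\mathbb E\sum_{k=s}^{t-1}\big(w_{k+1}-\delta-Lr_k-2\cdot\mathbf 1_B(\omega(k))\big)\le2L.\tag{13}$$

*Proof.* Denote the summand by $Y_k$, and note that $Y_k\le2$. Starting at time $s$, we form consecutive blocks. Suppose that a block starts at time $\tau\le t-L$.

If $\omega(\tau)\in B$, the block has length $n=1$, and $Y_\tau\le0$. Otherwise, its length is the smallest $n\in\mathbb I_{[1,L]}$ with $\bar V_n(z_\tau)\ge w_\tau-\delta$. In that case, (10) and $(n-k)\tilde\ell^{\,w}\le Lr$ give

$$-n\delta\le\mathbb E_\tau\sum_{k=0}^{n-1}(Lr_{\tau+k}-w_{\tau+k+1}).$$

In both cases, the sum of $Y_k$ over the block has non-positive conditional expectation.

The event that a block of length $n$ starts at a given time is determined by the signal up to that time. Summing over all starting times and lengths shows that the sum over all blocks has non-positive expectation. The blocks lie in $\mathbb I_{[s,t-1]}$ and leave fewer than $L$ of its points uncovered, which proves (13). ∎

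### C. Proof of Theorems 7 and 8

Let $g$ be as in Lemma 11. Fix $\varepsilon\in(0,1]$, set $\delta:=\varepsilon/40$, and choose $\mathbb Y$ as in the definition of $\mathcal N_\varepsilon$.

*Step 1: records.* Define $R_0:=0$ and

$$R_N(\omega):=\sum_{y\in\mathbb Y}\Big\lfloor\delta^{-1}\Big(1+\max_{n\in\mathbb I_{[1,N]}}\bar V_n(y,\omega)\Big)\Big\rfloor .$$

These integers are non-decreasing in $N$ and lie in $[0,3\mathcal N_\varepsilon/\delta]$.

Let $1\le L\le K\le N$ and $B:=\{R_N>R_L\}$. For $\omega\notin B$, we have $\max_{1\le n\le L}\bar V_n\ge\bar V_N-\delta$ on $\mathbb Y$. Hence, (12) holds with $w=\bar V_N$ and with $3\delta$ in place of $\delta$. By Lemma 11(c), we may take $\eta=4/N$. For an input that is optimal for horizon $K$, the equality in (10) gives

$$K(\bar V_K-\bar V_N)(z_0)\ge-\eta K^2-2L+\mathbb E\sum_{k=0}^{K-L-1}(Lr_k-w_{k+1}).$$

Applying Lemma 12, we obtain, on all of $\mathbb X\times\Omega$,

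$$\bar V_N-\bar V_K\le3\delta+\frac{4K}N+\frac{4L}K+2A_K\mathbf 1_{\{R_N>R_L\}}.\tag{14}$$

*Step 2: the last term in (14) is rarely large.* Set $L_j:=\lfloor\delta2^j/8\rfloor$ and $\varrho_j:=R_{L_j}$. Let $M(\omega)$ be the supremum of all $m$ for which there are integers $0\le j_1<\dots<j_{m+1}$ with

$$A_{2^{j_i}}\mathbf 1_{\{\varrho_{j_{i+1}}>\varrho_{j_i}\}}(\omega)\ge\delta,\qquad i\in\mathbb I_{[1,m]}.\tag{15}$$

Lemma 20 in the Appendix gives

$$\int M\,d\nu\le48\,\mathcal N_\varepsilon\,\delta^{-3}.\tag{16}$$

*Step 3: upcrossings.* Fix $x\in\mathbb X$, $a\in\mathbb R$ and $\omega$ with $M(\omega)<\infty$. Suppose that $1\le K_1<N_1<\dots<K_p<N_p$ satisfy

$$\bar V_{K_i}(x,\omega)\le a,\qquad\bar V_{N_i}(x,\omega)\ge a+9\delta .$$

With $q:=\lceil\delta^{-1}\ln(8/\delta)\rceil$, we claim that

$$p<2q\,(M(\omega)+2).\tag{17}$$

Lemma 11(b) gives $K_{i+1}(a+1)\ge N_i(a+1+9\delta)$, and Lemma 11(a) gives $0\le a+1\le3$. Hence, $K_{i+1}\ge(1+3\delta)N_i$. Since $\ln(1+3\delta)\ge\delta$, it follows that $K_{i+q}\ge(8/\delta)N_i$.

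Suppose that (17) fails. Set $K_s':=K_{2sq}$ for $s\in\mathbb I_{[1,M(\omega)+2]}$ and $N_s':=N_{(2s+1)q}$ for $s\in\mathbb I_{[1,M(\omega)+1]}$. Then

$$K_1'\ge8/\delta,\qquad N_s'\ge(8/\delta)K_s',\qquad K_{s+1}'\ge(8/\delta)N_s' .$$

Define $j_s$ by $K_s'\le2^{j_s}<2K_s'$. These integers are strictly increasing, and

$$1\le L_{j_s}\le\delta K_s'/4,\qquad N_s'\le L_{j_{s+1}}.$$

Apply (14) with $(L,K,N)=(L_{j_s},K_s',N_s')$. Since $A_{K_s'}\le2A_{2^{j_s}}$ on non-negative functions, we get

$$9\delta\le5\delta+4A_{2^{j_s}}\mathbf 1_{\{\varrho_{j_{s+1}}>\varrho_{j_s}\}}(\omega).$$

Thus, (15) holds with $m=M(\omega)+1$. This contradiction proves (17).

*Step 4: fluctuations.* Consider non-overlapping pairs of horizons $N<N'$ with

$$\max_x|\bar V_{N'}(x,\omega)-\bar V_N(x,\omega)|\ge20\delta .\tag{18}$$

For each pair, the two values differ by at least $18\delta$ at some $y\in\mathbb Y$. They therefore enclose one of the intervals $[-1+9\delta i,-1+9\delta(i+1)]\subseteq[-1,2]$ with integer $i$. There are at most $1/(3\delta)$ such intervals.

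For a given $y$ and a given interval, the number of downcrossings exceeds the maximal number of upcrossings by at most one. By (17), at most $4q(M(\omega)+2)$ pairs use this combination. The number of pairs satisfying (18) is thus at most

$$\frac{4q\,\mathcal N_\varepsilon}{3\delta}\,(M(\omega)+2).\tag{19}$$

Every pair counted by $F_\varepsilon$ satisfies (18). Hence, (16) gives $\int F_\varepsilon\,d\nu\le67q\,\mathcal N_\varepsilon^2\delta^{-4}$, which proves Theorem 8.

Moreover, for almost every $\omega$, the bound (19) is finite for all $\varepsilon=1/i$, $i\ge1$. After shrinking $\Omega$, the sequence $\bar V_N(\cdot,\omega)$ is therefore uniformly Cauchy for every $\omega$. By dominated convergence, $P\bar V_N(\cdot,\omega)$ converges uniformly to $P\bar V_\infty(\cdot,\omega)$. Taking the limit in (3), applied to $\bar\ell$, gives (8) and proves Theorem 7. ∎

## IV. Discounted Cost Functionals

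In this section, we show that the limit does not depend on the linear shape of the weights in (2).

**Assumption 13 (Discount function).** The function $\beta:[0,\infty)\to[0,1]$ is non-increasing, locally absolutely continuous and integrable, with $\beta(0)=1$.

For real $N>0$, let $\bar J_N^\beta:=\mathbb E\sum_{k\ge0}\beta(k/N)\bar\ell_k$, and let $\bar V_N^\beta(x,\omega)$ be its infimum over admissible inputs. The discount functions of [1], [5], extended by zero, satisfy Assumption 13. The choice $\beta(\xi)=e^{-\xi}$ gives the constant discount factor $\gamma=e^{-1/N}$.

**Theorem 14 (Value of convergence).** *Let Assumptions 1, 2 and 5 hold, and let $g$ be as in Lemma 11. For $\nu$-almost every $\omega$ and every $\beta$ satisfying Assumption 13, $\bar V_N^\beta(\cdot,\omega)$ converges uniformly to $\bar V_\infty(\cdot,\omega)$ as $N\to\infty$.*

*Proof.* Let $w:=\bar V_\infty\in[-1,2]$ and $r:=\tilde\ell^{\,w}$. By (8), $r\ge0$, and $r=0$ under the feedback $\mu_\infty$.

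For $\delta>0$, let $B_{\delta,L}$ be the set of $\omega$ at which the inequality in (12) fails for some $x$. It is Borel by continuity in $x$, and it decreases to the empty set as $L\to\infty$. By the ergodic theorem (Theorem 7 applied to Example 4), $\lim_KA_K\mathbf 1_{B_{\delta,L}}$ exists almost everywhere. This limit is non-increasing in $L$ and has integral $\nu(B_{\delta,L})$. Hence, almost every $\omega$ satisfies

$$\lim_{L\to\infty}\lim_{K\to\infty}A_K\mathbf 1_{B_{\delta,L}}(\omega)=0\qquad\text{for all rational }\delta>0.\tag{20}$$

Fix such an $\omega$. Let $N_i\to\infty$ and $x_i\in\mathbb X$ be arbitrary, and set $\Delta_i:=\bar V^\beta_{N_i}(x_i,\omega)-w(x_i,\omega)$. We show that $\liminf\Delta_i\ge0\ge\limsup\Delta_i$, each time starting from a subsequence that attains the limit in question.

For inputs $u_i$ admissible at $(x_i,\omega)$, define $\phi_i(\xi):=\mathbb E\,w_{\lfloor\xi N_i\rfloor+1}$. Along a further subsequence, $\phi_i$ has a weak-\* limit $\phi$ in $L^\infty(0,\infty)$. Summation by parts gives

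$$\bar J^\beta_{N_i}-w(x_i,\omega)=\mathbb E\sum_{k\ge0}\beta(k/N_i)r_k+\int_0^\infty\beta'\phi_i\,d\xi .\tag{21}$$

We will use the implication

$$\sup_i\mathbb E\sum_{k<bN_i}r_k<\infty\quad\Longrightarrow\quad\phi\le0\ \text{ a.e. on }[0,b].\tag{22}$$

To prove it, take $0\le a<a'\le b$ and apply Lemma 12 with $s=\lfloor aN_i\rfloor$ and $t=\lfloor a'N_i\rfloor$. Dividing by $N_i$ and letting $i\to\infty$ gives

$$\int_a^{a'}\phi\,d\xi\le b\delta+2b\lim_{K\to\infty}A_K\mathbf 1_{B_{\delta,L}}(\omega).$$

By (20), the right-hand side can be made arbitrarily small.

*Lower bound.* We may assume that $\Delta_i$ is bounded above. Choose $u_i$ within $1/i$ of optimal for $\bar J^\beta_{N_i}$. Then the first term on the right of (21) is bounded. By (22), $\phi\le0$ almost everywhere on $\{\beta>0\}$, and $\beta'=0$ almost everywhere outside this set. Thus, $\int\beta'\phi\,d\xi\ge0$, and (21) gives $\liminf\Delta_i\ge0$.

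*Upper bound.* Fix $b>0$, and let $u_i$ be optimal for the Cesàro cost with horizon $K_i:=\lceil2bN_i\rceil$. The equality in (10) and Theorem 7 give

$$\mathbb E\sum_{k<K_i}\Big(1-\frac k{K_i}\Big)r_k\ \longrightarrow\ \frac1{2b}\int_0^{2b}\phi\,d\xi .$$

The left-hand side is bounded, so (22) applies on every $[0,b']$ with $b'<2b$. It is also non-negative. Hence, $\phi=0$ almost everywhere on $[0,2b]$, and $\mathbb E\sum_{k<bN_i}r_k\to0$.

Now replace $u_i$ by the feedback $\mu_\infty$ at all times $k\ge bN_i$. This makes $r_k=0$ at those times and leaves $\phi_i$ unchanged on $[0,b)$. Since $w\ge-1$, identity (21) gives $\limsup\Delta_i\le\beta(b)$. Letting $b\to\infty$ completes the proof. ∎

## V. Finite State Setting

If $\mathbb X$ has $N_{\mathbb X}<\infty$ elements, then Assumption 5 only requires that the spans of the iterates be uniformly bounded. This can be guaranteed through the transition graph.

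**Corollary 15.** *Let Assumptions 1 and 2 hold, let $\mathbb X$ be finite, and let $f$ be independent of $\omega$. Suppose that, for some $H\ge1$, every state can be reached from every state in exactly $H$ steps. Then Theorems 7, 8 and 14 apply, and $\operatorname{sp}(V_N(\cdot,\omega))\le2HN_{\mathbb X}\sup|\ell|$.*

*Proof.* Let $s_N:=\sup_\omega\operatorname{sp}(V_N(\cdot,\omega))$. For $N\le H$, we have $s_N\le2H\sup|\ell|$. For $N>H$ and given $\omega$, some state $y$ minimizes $V_{N-H}(\cdot,\omega(H))$ with probability at least $1/N_{\mathbb X}$. Steering to $y$ is feasible from every initial state. Comparing this candidate with the optimum in $H$ steps of (3) gives

$$s_N\le2H\sup|\ell|+(1-1/N_{\mathbb X})\,s_{N-H}.$$

The claim follows by induction. ∎

The dependence of (9) on the size of the state space cannot be removed.

**Example 16.** Let $\Omega$ be a singleton, $\mathbb X=\mathbb U=\mathbb I_{[0,n-1]}$ and $f=u$. Let $\ell(x,u)=1$ for $u\ne x$, $\ell(0,0)=0$, and $\ell(x,x)=8^{-x}$ for $x\ge1$. Then $0=V_N(0)\le V_N(x)\le1$, so we may take $D=1$.

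For $x\ge1$, staying at $x$ shows that $V_N(x)\le1/4$ at $N=2\cdot8^{x-1}$. At $N=2\cdot8^x$, both leaving $x$ by time $N/2$ and staying until then cost at least $1/2$. Hence, $F_{1/4}\ge n-1$.

## VI. Examples

We first give two classes of systems to which our results apply for every stationary signal. In both, Assumption 1 is supposed and the cost may be non-convex.

**Example 17 (Contractive and storage systems).** Suppose that $f$ maps into $\mathbb X$, and that $f$ and $\ell$ are Lipschitz in $x$ with constants $\kappa<1$ and $L_\ell$. Then (6) holds with $v=u$ and $W=L_\ell\|x-y\|/(1-\kappa)$. This allows finite input sets, and it includes the fully actuated case $f=u$.

Next, consider a storage device $f=x+u$ with $\mathbb X=[0,1]$ and a power limit $\mathbb U=[-\bar u,\bar u]$. Let $\ell=\ell(u,\omega)$ be $L_\ell$-Lipschitz in $u$. Choose $v$ as the input feasible at $y$ that is closest to $u$. Then $|v-u|+|(y+v)-(x+u)|=|y-x|$, so (6) holds with $W=L_\ell|x-y|$.

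The remaining two examples have no input and show the limits of Theorem 7. In both, $\mathbb X$ is the complex unit circle.

**Example 18 (Boundedness is not enough).** For $f(x)=x^2$ and $\ell(x)=\operatorname{Re}(x-x^2)$, we have

$$V_N(x)=\operatorname{Re}x-\frac1N\sum_{k=1}^N\operatorname{Re}x^{2^k}.$$

These functions are continuous and uniformly bounded. Choose $x$ such that the binary expansion of $\arg(x)/2\pi$ alternates between rapidly growing blocks $00\dots00$ and $01\dots01$. Then the averages accumulate at both $1$ and $-1/2$.

**Example 19 (The null set is necessary).** Furstenberg [22] constructed an irrational $\alpha$ and a continuous map $a:\mathbb R/\mathbb Z\to\mathbb X$ such that $S(x,\omega):=(a(\omega)x,\omega+\alpha)$ is minimal but not uniquely ergodic. For such a map, the ergodic averages of some continuous function $\psi$ diverge at some point [23].

Take the dynamics $S$ and the cost $\ell=\psi-\psi\circ S$, so that $V_N=\psi-\frac1N\sum_{k=1}^N\psi\circ S^k$. Assumption 5 holds because $S$ acts on $x$ by rotations. The mean of $V_N(\cdot,\omega)$ over the circle converges for every $\omega$, since $\alpha$ is irrational. Hence, no state-independent shift restores uniform convergence at the exceptional phase. Even for continuous quasi-periodic data, "almost every" cannot be replaced by "every".

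## VII. Conclusion

For compact constraints, bounded costs and equicontinuous iterates, the shifted CVI converges almost surely under every stationary exogenous signal. Its limit solves the Bellman equation and is the same for all discounts satisfying Assumption 13. Although there is no general convergence rate, the expected number of $\varepsilon$-fluctuations has a bound that does not depend on the signal.

Several questions remain. The worst-case number of fluctuations grows at least linearly and at most quadratically in the number of states, and we do not expect the power of $\varepsilon$ in (9) to be optimal. It would be useful to require equicontinuity only near optimal trajectories. Finally, we have not shown that $\bar V_\infty$ equals the infimum of the limiting Cesàro costs of fixed infinite input sequences.

## Appendix

**Lemma 20.** *Let Assumption 2 hold and let $\delta\in(0,1]$. Let $\varrho_j:\Omega\to[0,\bar R]$, $j\ge0$, be Borel, integer-valued and non-decreasing in $j$. Then the function $M$ defined by (15) satisfies $\int M\,d\nu\le16\bar R/\delta^2$.*

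*Proof.* By monotone convergence, it suffices to treat sequences with $j_{m+1}\le J$ for a fixed $J$. There are finitely many such sequences, so a longest one can be chosen as a Borel function of $\omega$. Let the signal start with distribution $\nu$. For $j<j'$, let $b_s^{j,j'}$ be the indicator of the event $\varrho_{j'}(\omega(s))>\varrho_j(\omega(s))$.

*Step 1: marking dyadic intervals.* Let $Q_0:=\mathbb I_{[0,2^{J+1}-1]}$. We say that its dyadic subintervals with $2^{j+1}$ elements have level $j$. For each realization of the signal, we mark intervals from the top level downwards, beginning with $Q_0$. An interval $Q$ of level $j<J$ is marked if

$$\sum_{s\in Q}b_s^{j,j'}\ge\frac\delta4\,|Q|,\tag{23}$$

where $j'$ is the level of the smallest marked interval that strictly contains $Q$.

For a fixed $s$, the marked intervals $Q\ne Q_0$ that contain $s$ use disjoint ranges $[j,j')$. Their indicators $b_s^{j,j'}$ therefore sum to at most $\bar R$. Let $C(t)$ be the number of marked intervals $Q\ne Q_0$ that contain $t$. Summing (23) over these intervals gives

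$$\frac1{|Q_0|}\sum_{t\in Q_0}C(t)\le\frac{4\bar R}\delta .\tag{24}$$

*Step 2: good indices.* For $t\in Q_0$, let $j_1<\dots<j_{m+1}$ be the sequence chosen for $\omega(t)$. Call $i\in\mathbb I_{[1,m]}$ *good* if the window $I:=\mathbb I_{[t,t+2^{j_i}-1]}$ satisfies two conditions:

- (a) $I$ lies in one dyadic interval $Q$ of level $j_i$,
- (b) $\sum_{s\in I}b_s^{j_i,j_{i+1}}\ge\frac\delta2|I|$.

If $i$ is good, then $t$ lies in a marked interval with level in $[j_i,j_{i+1})$. Otherwise, the level $j'$ used for $Q$ in (23) would be at least $j_{i+1}$. Since $|Q|=2|I|$, condition (b) would then force $Q$ to be marked, a contradiction. Hence, there are at most $C(t)$ good indices.

*Step 3: averaging.* Choose $t$ uniformly in $Q_0$, independently of the signal. By stationarity, the process $(\omega(t+k))_{k\ge0}$ has the law of the signal and is independent of $t$.

Condition on $\omega(t)$ and fix $i$. Condition (a) depends only on $t$ and has probability at least $1/2$. Condition (b) depends only on the shifted signal. By (15), the average of $b_s^{j_i,j_{i+1}}$ over $I$ has mean at least $\delta$. Since it takes values in $[0,1]$, condition (b) has probability at least $\delta/2$.

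Each index is therefore good with conditional probability at least $\delta/4$. Together with (24), this gives $\frac\delta4\int M\,d\nu\le\mathbb E\,C(t)\le4\bar R/\delta$. ∎
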